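# Fast Rates from Label Dependence in Copula Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label methods are built on the belief that dependent labels are easier to learn together. For Hamming loss this is doubtful, since the optimal predictor ignores the dependence. We determine how much the dependence can be worth when $q$ labels have unrelated optimal classifiers and are linked only by a copula. For linear classifiers with $p$ features and $n$ examples, learning the labels separately gives excess loss of order $\sqrt{p/n}$. Under normal and Student's t copulas no learner improves on this, whatever the correlation matrix. Under almost every checkerboard copula with about $q$ latent patterns, the minimax rate drops to $\sqrt{p/(qn)}+p/n$, up to logarithms, and no copula allows a better rate. With enough labels, noisy data are therefore as good as noiseless data, without any margin condition. The upper bound extends to every VC class and to copulas of normal mixtures. For checkerboard copulas the learner need not know the copula, at an additive cost of $\tilde O(q/n)$.

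## 1 Introduction

In multi-label learning one instance carries several binary labels, such as the topics of an article or the diagnoses of a patient. Binary relevance (BR) trains one classifier per label. Most other methods try to beat it by using the dependence between labels.

Liu [1] modeled this dependence by a copula and asked whether doing so is advantageous. That paper makes the labels continuous by a kernel trick, fits a normal or Student's t copula, and argues that the predictor of each label inherits information from the others. Its theorems concern a single estimator and make no comparison with BR. The question is sharpest for Hamming loss. There the Bayes rule depends only on the marginal label probabilities [2], so any advantage must lie in the number of examples needed. This paper measures that advantage.

**An Observation on Disagreement.** If two good classifiers disagree on some labels at a point, those labels are nearly pure noise there. The little signal they carry moves the label vector in only one direction, toward the Bayes classifier. If the typical noise patterns form an antichain, a single such move is visible. The classifiers can then be compared with almost no variance, even when the noise cannot be recovered.

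**Contributions.** For linear classifiers we obtain the following minimax rates of excess Hamming loss. The last two hold up to logarithmic factors.

| Copula | Learners | Rate |
|---|---|---|
| any | BR | $\sqrt{p/n}$ |
| normal or t, any correlation matrix | all | $\sqrt{p/n}$ |
| generic checkerboard with $K$ patterns | all | $\sqrt{p/(n\min(q,K))}+p/n$ |
| best possible | all | $\sqrt{p/(qn)}+p/n$ |

The first row is classical. The main result is the upper bound behind the last two. It holds for every VC class and every feature distribution. It assumes no relation among the $q$ Bayes classifiers and no restriction on the noise levels. We prove it both for a known copula and, with an extra term $K/n$, for an unknown checkerboard copula.

Earlier work is reviewed next. §2 fixes notation, §3 defines the model and the estimators, §4 states the results, and §5 concludes.

**Related Work.** Dembczyński et al. [2] separated conditional from marginal label dependence. Read [3] discusses why joint methods still win experiments under Hamming loss. Chekina et al. [4] obtain sample savings from unconditional dependence, and multi-task theory obtains them from a shared representation [5]. Fast rates usually come from a margin condition [6], which Busa-Fekete et al. [7] combine with label sparsity. Our main theorems use none of these. In parametric models, dependent noise can reduce the variance of $\sqrt n$-consistent estimators [8, 9]. Removing noise with the help of side observations is the idea of half-sibling regression [10] and of learning with privileged information [11]. We know of no earlier result in which conditional label dependence alone changes the minimax rate for Hamming loss.

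Our proofs use three existing tools: estimation by pairwise tests, in the form given by Baraud, Birgé and Sart [12]; offset symmetrization [13]; and Scheffé sets [14].

## 2 Preliminaries

Write $[q]=\{1,\dots,q\}$, and $y_J$ for the restriction of a vector to $J$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln(qKn)$. We write $Pf$ for an expectation and $P_nf$ for the corresponding sample mean. Suprema are assumed measurable, as they are for linear classifiers.

**Definition 1** (copula). *A $q$-copula is the law of a random vector $U\in[0,1]^q$ with uniform coordinates. Its noise pattern is $w\in\{\pm1\}^q$, where $w_j=\operatorname{sign}(U_j-1/2)$.*

**Definition 2** (antichain). *For $\sigma\in\{\pm1\}^J$, write $y\le_\sigma y'$ if $\sigma_jy_j\le\sigma_jy'_j$ for all $j\in J$, and $y<_\sigma y'$ if also $y\ne y'$. A $\sigma$-antichain is a subset of $\{\pm1\}^J$ containing no pair $y<_\sigma y'$.*

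The vectors $\sigma$ and $-\sigma$ have the same antichains.

Throughout, $\mathcal H$ is a class of $\{\pm1\}$-valued functions of VC dimension $V\ge1$. We use two standard facts [14]. The class has at most $(n+1)^V$ restrictions to any $n$ points. Empirical risk minimization over it has expected excess zero-one risk $\lesssim\sqrt{V/n}$, so BR always attains this rate.

## 3 Copula Multi-label Learning

### 3.1 Kernel Trick: Constructing Latent Class Copulas

Let $W\in\{\pm1\}^{K\times q}$ have zero column sums, and let $\kappa$ be uniform on $[K]$. Independently, let $\xi_1,\dots,\xi_q$ be i.i.d. with a density $\pi$ such that $\pi(t)\ge\pi(-t)$ for $t>0$. Put $\tau=\Pr(\xi_j<0)\le1/2$. The variables $\zeta_j=W_{\kappa j}\xi_j$ share a continuous symmetric distribution function $F$. We call the law of $U=(F(\zeta_j))_j$ a *latent class copula*. Two cases are familiar.

- If $\xi_j$ is uniform on $(0,1)$, each entry of a random row of $W$ is spread uniformly over an interval. This is the kernel trick of [1], and it yields the *checkerboard copula* [15]. Here $\tau=0$ and $w$ is row $\kappa$.
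- If $\xi_j\sim N(\mu,1)$ with $\mu\ge0$, we get the copula of a mixture of $K$ spherical normal laws. It has a positive smooth density, and $\tau\le e^{-\mu^2/2}$.

### 3.2 Copula Modeling

Let $X$ have any distribution, let $U\sim C$ be independent of $X$, and set
$$Y_j=+1\ \text{ if }\ U_j>1-\eta_j(X),\qquad Y_j=-1\ \text{ otherwise}.$$
Then $\eta_j(x)=\Pr(Y_j=1\mid X=x)$, and $C$ is a copula of $Y$ given $X=x$ for every $x$. A joint normal or t copula on labels and continuous features gives a model of this form.

Let $\mathcal P(C)$ consist of all such distributions for which some $h^*\in\mathcal H^q$ is a Bayes classifier, that is, $h_j^*(2\eta_j-1)\ge0$ for all $j$. The functions $\eta_j$ are otherwise arbitrary. Put $m_j=|2\eta_j-1|$ and $m_J=\sum_{j\in J}m_j$. The excess Hamming loss and its minimax value are
$$\mathcal E(h)=\frac1q\,E\sum_{j=1}^q m_j(X)\,1\{h_j(X)\ne h_j^*(X)\},\qquad \mathcal M_n(C)=\inf_{\hat h}\sup_{P\in\mathcal P(C)}E\,\mathcal E(\hat h).$$
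The infimum is over all learners that receive $n$ i.i.d. examples, including those with outputs outside $\mathcal H^q$. The definition gives
$$Y\ge_{h^*(x)}w\quad\text{and}\quad\Pr(Y_j\ne w_j\mid x)=m_j(x)/2.\tag{1}$$

One might try to recover $w$ from $(X,Y)$, but this is impossible in general. Take a checkerboard copula and $h^*\equiv+1$, and give each $x$ its own hidden random row $a(x)$ of $W$. Let $\eta_j(x)=1$ where $a_j(x)=1$, and $\eta_j(x)=1/2$ elsewhere. Then $Y=\max(w,a(X))$ coordinatewise, which is symmetric in the two rows. This is the symmetrizability obstruction of channel coding [16]. Our main estimators never decode $w$.

### 3.3 Estimators

**Assumption A** (with an integer $L\ge2$ and $\varepsilon\in[0,1]$). *For each $J\subseteq[q]$ of size $L$ and each $\sigma\in\{\pm1\}^J$, there is a $\sigma$-antichain $A$ such that*

*(i) $\Pr(w_J\in A)\ge1-\varepsilon$;*

*(ii) $\Pr(w_J\in A\mid U_j)\ge1/4$ almost surely, for every $j\in J$.*

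**Assumption B** (on a $K\times q$ sign matrix $W$). *With $L=\lceil14\ln(4qK)\rceil$, the number $K$ is even, $K\ge20L^4$, and:*

*(i) every column sums to zero;*

*(ii) for each $J$ of size $L$ and each $\sigma$, there is a $\sigma$-antichain with at least $K-4L$ elements, each of which is the restriction to $J$ of exactly one row;*

*(iii) the entrywise product of any nonempty set of at most $L$ columns has average at most $1/(8L)$ in absolute value.*

Lemma 1 below shows that almost every $W$ satisfies Assumption B, and that its checkerboard copula then satisfies Assumption A.

**Local test for a known copula.** Fix $J$ and $\sigma$. Take $A$ from Assumption A, using the same $A$ for $\sigma$ and $-\sigma$. Let $Q$ be the law of $w_J$. Define
$$\chi(y)=1\{\exists a\in A:\ a<_\sigma y\}-1\{\exists a\in A:\ y<_\sigma a\},\qquad g_{J,\sigma}=8L(\chi-Q\chi).\tag{2}$$

**Local test for an unknown checkerboard copula.** This test also compares two matrices $W,W'$ satisfying Assumption B. Let $Q,Q'$ be the laws of their random rows restricted to $J$, and let $\delta$ be the total variation distance between them. Let $A,A'$ be the antichains of Assumption B(ii), chosen by a fixed rule from $J$, $\{\sigma,-\sigma\}$ and the respective law.

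If $\delta=0$, use (2). Otherwise let $B=A\cap A'$ if $1-|A\cap A'|/K\le1/(16L)$, and let $B=\emptyset$ if not. With $s(y)=\sum_{j\in J}\sigma_jy_j$ and $\operatorname{sign}0=0$, define
$$u(y)=8s(y)1\{y\notin B\}+\operatorname{sign}\big(Q(y)-Q'(y)\big),\qquad g_{J,\sigma}=u-\tfrac12(Qu+Q'u).\tag{3}$$

**The tournament.** A candidate $\theta$ is a classifier $h\in\mathcal H^q$ when the copula is known. Otherwise it is a pair $(h,W)$ with $W$ satisfying Assumption B. Split $[q]$ recursively into halves, obtaining a binary tree of intervals of depth $\lceil\log_2q\rceil$.

For candidates $\theta,\theta'$ and an example $(x,y)$, put $\sigma=h(x)$ and $D=\{j:h_j(x)\ne h'_j(x)\}$. For each tree interval $I$ with $|D\cap I|\ge L$, let $J(I,1)$ be the first $L$ elements of $D\cap I$ and $J(I,2)$ the last $L$. Put $g_{I,e}=g_{J,\sigma_J}(y_J)$ with $J=J(I,e)$. If $|D\cap I|<L$, put $g_{I,e}=0$. Define
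$$g_0=1\{|D|<L\}\sum_{j\in D}\sigma_jy_j,\qquad G(\theta,\theta')=g_0+\sum_{I,e}g_{I,e}.$$
Exchanging the candidates changes the sign of every term, so $G(\theta,\theta')=-G(\theta',\theta)$. The estimator $\hat h$ is the classifier of
$$\hat\theta\in\arg\min_\theta\max_{\theta'}P_nG(\theta',\theta).\tag{4}$$
Both extrema exist, because $P_nG$ takes finitely many values on a given sample.

## 4 Main Results

All proofs are given in the Supplementary Material.

### 4.1 Upper Bounds

**Theorem 1.** *Let $C$ be known and satisfy Assumption A. For every $P\in\mathcal P(C)$, the estimator (4) satisfies*
$$E\,\mathcal E(\hat h)\lesssim L^2\ln(2q)\ln(2n)\left(\sqrt{\Big(\frac1q+\varepsilon\Big)\frac Vn}+\frac Vn\right).$$

**Lemma 1.** *Let $K$ be even, $L=\lceil14\ln(4qK)\rceil$ and $K\ge20L^4$.*

*(a) Among all $K\times q$ sign matrices with zero column sums, a fraction at least $1-2e^{-L}$ satisfies Assumption B.*

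*(b) Let $W$ satisfy Assumption B, and suppose $\varepsilon=4L/K+L\tau\le1/4$. Then its latent class copula satisfies Assumption A, with the antichains of Assumption B(ii).*

In the next theorem the learner knows $K$ but not $W$.

**Theorem 2.** *Let $C$ be the checkerboard copula of an unknown matrix satisfying Assumption B. For every $P\in\mathcal P(C)$, the estimator (4) over pairs $(h,W)$ satisfies*
$$E\,\mathcal E(\hat h)\lesssim L^4\ln(2q)\ln(2n)\left(\sqrt{\Big(\frac1q+\frac1K\Big)\frac Vn}+\frac{V+K}n\right).$$

The tournament is not computationally efficient. When most labels are very noisy at every point, $w$ can be decoded and a simple method suffices.

**Proposition 1.** *Let $C$ be a known checkerboard copula whose rows are at pairwise Hamming distance at least $q/3$. Suppose $m_{[q]}(x)\le q/12$ for all $x$. Decode each training label vector to its nearest row. For each $j$, choose $\hat h_j\in\mathcal H$ that agrees with $Y_j$ on the examples where $Y_j$ differs from the decoded row, if one exists. Then*
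$$E\,\mathcal E(\hat h)\lesssim V\ln(2n)/n+ne^{-q/72}.$$

For linear classifiers, the last step consists of $q$ linear programs.

### 4.2 Lower Bounds

**Theorem 3.** *Let $C$ be a normal copula, or a Student's t copula with $\nu\ge1$ degrees of freedom, with any correlation matrix, possibly singular. For every $\mathcal H$ and $n\ge V$,*
$$\mathcal M_n(C)\asymp\sqrt{V/n}.$$
*For linear classifiers, the lower bound holds even with standard normal features.*

The constants do not depend on $q$, $\nu$ or the correlations. In the normal case with normal features, the hard distributions have a joint normal copula on labels and features.

From now on, $\mathcal H$ is the class of affine linear classifiers on $\mathbb R^p$, and $n>p\ge2$.

**Theorem 4.**

*(a) Under every copula, a learner whose $j$-th classifier uses only the features and the $j$-th label has worst-case expected excess loss $\gtrsim\sqrt{p/n}$.*

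*(b) For every copula, $\mathcal M_n(C)\gtrsim\sqrt{p/(qn)}+p/n$.*

*(c) For every checkerboard copula with $K$ rows, $\mathcal M_n(C)\gtrsim\sqrt{p/(Kn)}$.*

*(d) For every latent class copula, $\mathcal M_n(C)\gtrsim\sqrt{\tau p/n}$.*

### 4.3 Minimax Rates

**Theorem 5.** *Let $W$ satisfy Assumption B. Let $C$ be its checkerboard copula or, if $K\ge q$, any of its latent class copulas. Then*
$$\mathcal M_n(C)=\tilde\Theta\left(\sqrt{\Big(\frac1q+\frac1K+\tau\Big)\frac pn}+\frac pn\right).$$
*Over all $q$-copulas, with logarithms in $q$ and $n$ only,*
$$\inf_C\mathcal M_n(C)=\tilde\Theta\left(\sqrt{\frac p{qn}}+\frac pn\right).$$

**Remark.** To reach excess loss $\epsilon$, BR needs order $p/\epsilon^2$ examples. So does every learner under a normal or t copula. Under a generic checkerboard copula with $K\asymp q$, the number is $\tilde\Theta(p/\epsilon+p/(q\epsilon^2))$. Once $q\ge1/\epsilon$, this is the noiseless sample complexity up to logarithms.

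The strength of correlation does not explain the difference. The useless normal copulas may have all correlations equal to one, while the useful copulas have nearly uncorrelated noise patterns by Assumption B(iii).

## 5 Conclusion

Conditional label dependence alone can be worth a $q$-fold larger sample under Hamming loss, down to the noiseless rate. For linear classifiers it is never worth more. Generic checkerboard copulas and well separated normal mixtures attain this limit up to logarithms, whereas normal and t copulas gain at most a constant factor.

These results assume that the copula does not vary with the features and that $\mathcal H$ contains the Bayes classifiers. We leave open whether Theorem 1 has a polynomial-time version and whether the term $K/n$ in Theorem 2 can be reduced.

---

# Supplementary Material

## 1 A Deviation Bound

The following is a version of the offset argument of [13].

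**Lemma 2.** *Let $(f_t)$ be functions with at most $N\ge2$ distinct restrictions to any $n$ points. Suppose $|f_t|\le b$ and $Pf_t^2\le br_t+v$, where $r_t,v\ge0$. Then*
$$E\sup_t\big[(P-P_n)f_t-r_t/4\big]\le\frac{20b\ln N}n+6\sqrt{\frac{v\ln N}n}.$$

*Proof.* Let $\alpha>0$, and let $\psi_t$ denote either $f_t$ or $f_t^2$. Introducing a ghost sample and independent random signs $\epsilon_i$ gives
$$E\sup_t\big[\pm(P-P_n)\psi_t-\alpha(P+P_n)\psi_t^2\big]\le\frac2nE\sup_t\sum_{i=1}^n\big(\epsilon_i\psi_{t,i}-\alpha\psi_{t,i}^2\big)\le\frac{\ln N}{\alpha n}.\tag{5}$$
Here $\psi_{t,i}$ is the value at example $i$. For the last step, condition on the sample. There are at most $N$ distinct sums $S$, and each satisfies $Ee^{2\alpha S}\le1$.

Let $0<\lambda\le1/(4b)$, and write
$$(P-P_n)f-\lambda Pf^2=\Big[(P-P_n)f-\tfrac\lambda4(P+P_n)f^2\Big]+\tfrac\lambda2\Big[(P_n-P)f^2-\tfrac12(P+P_n)f^2\Big].$$
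Apply (5) to the first bracket with $\alpha=\lambda/4$. Apply it to the second with $\psi=f^2$ and $\alpha=1/(2b^2)$, using $f^4\le b^2f^2$. The expected supremum of the left side is then at most
$$(4/\lambda+\lambda b^2)\frac{\ln N}n\le\frac{5\ln N}{\lambda n}.$$
Finally, $\lambda Pf_t^2\le r_t/4+\lambda v$. Choose $\lambda=\min\{1/(4b),\sqrt{\ln N/(nv)}\}$. □

## 2 Proof of Theorem 1

Write $\ell=\ln(n+1)$, and let $\theta^*$ be the true candidate.

**Step 1: the local test.** Fix $x$ and $J$, and let $\sigma=h^*(x)_J$. We claim that the test $g=g_{J,\sigma}(Y_J)$ of (2) satisfies
$$|g|\le16L,\qquad E[g\mid x]\ge m_J,\qquad E[g^2\mid x]\le256L^2(m_J+\varepsilon).\tag{6}$$

The function $\chi$ is nondecreasing for $\le_\sigma$. Since $A$ is an antichain, $\chi=0$ on $A$, and $\chi(y)=1$ whenever $y$ lies strictly above an element of $A$. By (1) and Assumption A(ii),
$$E[\chi(Y_J)-\chi(w_J)\mid x]\ge\max_{j\in J}\Pr(w_J\in A,\ Y_j\ne w_j\mid x)\ge\max_{j\in J}\frac{m_j}8\ge\frac{m_J}{8L}.$$
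The middle inequality uses that, given $x$, the event $Y_j\ne w_j$ depends only on $U_j$.

Next, $\chi(Y_J)\ne0$ requires $Y_J\ne w_J$ or $w_J\notin A$. This has probability at most $m_J/2+\varepsilon$. Together with $|Q\chi|\le\varepsilon$, this proves (6).

**Step 2: the tests cover every disagreement.** Suppose $|D|\ge L$ and $j\in D$. Let $I$ be the smallest tree interval containing $j$ with $|D\cap I|\ge L$. It is not a leaf, since $L\ge2$. Its child containing $j$ has fewer than $L$ elements of $D$. Hence $j$ belongs to $J(I,1)$ or $J(I,2)$.

If instead $|D|<L$ and the first candidate is $\theta^*$, then $E[g_0\mid x]=m_D$. In both cases every term of $G(\theta^*,\theta')$ has nonnegative conditional mean, and
$$PG(\theta^*,\theta')\ge q\,\mathcal E(h').\tag{7}$$

**Step 3: the tournament.** Put
$$\Lambda=\sup_{\theta'}\big[\tfrac12PG(\theta^*,\theta')-P_nG(\theta^*,\theta')\big].$$
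Antisymmetry and (7) give $\max_{\theta'}P_nG(\theta',\theta^*)\le\Lambda$. By (4), it follows that $P_nG(\theta^*,\hat\theta)\le\Lambda$. The definition of $\Lambda$ then gives $\frac12PG(\theta^*,\hat\theta)\le2\Lambda$. Thus
$$\mathcal E(\hat h)\le\frac{4\Lambda}q\le\frac4q\Big(\Lambda_0+\sum_{I,e}\Lambda_{I,e}\Big),\tag{8}$$
where $\Lambda_0$ and $\Lambda_{I,e}$ are defined like $\Lambda$, with $g_0$ and $g_{I,e}$ in place of $G$.

**Step 4: the deviations.** For $g_0$, apply Lemma 2 with $b=L$, $v=L^2$, $r=0$ and $\ln N=qV\ell$:
$$E\Lambda_0\lesssim\frac{LqV\ell}n+L\sqrt{\frac{qV\ell}n}.\tag{9}$$

The term $g_{I,e}$ depends on $h'$ only through the $|I|$ classifiers indexed by $I$, so we may take $\ln N=|I|V\ell$. By (6), Lemma 2 applies with $r=Pg_{I,e}$, $b=256L^2$ and $v=256L^2\varepsilon$:
$$E\Lambda_{I,e}\lesssim L^2|I|\,\ell\Big(\frac Vn+\sqrt{\frac{\varepsilon V}n}\Big).$$
Each label lies in at most $\lceil\log_2q\rceil+1$ tree intervals, so $\sum_I|I|\lesssim q\ln(2q)$. Substituting into (8) proves the theorem. □

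## 3 Proof of Lemma 1

(a) Draw the columns independently and uniformly among sign vectors with zero sum. An unrestricted uniform sign vector has zero sum with probability at least $1/K$. We may therefore compute with independent entries, at the cost of a factor $K$ for each column so treated.

Fix $J$ and $\sigma$. With independent entries, one given row is $\le_\sigma$ another on $J$ with probability $(3/4)^L\le e^{-2L/7}$. Also $K^2\le e^{L/7}$. Hence the probability that some $(J,\sigma)$ admits $L$ disjoint comparable pairs of rows is at most
$$(2q)^LK^L\big(K^2(3/4)^L\big)^L\le\big(2qKe^{-L/7}\big)^L\le e^{-L}.$$

Outside this event, delete the rows of a maximal family of disjoint comparable pairs. This removes at most $2L$ rows. The remaining rows are pairwise incomparable on $J$, and in particular distinct. Delete also the at most $2L$ of them that agree on $J$ with a deleted row. What is left gives Assumption B(ii).

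For B(iii), fix a set of columns and condition on all but one of them. By Hoeffding's inequality, the condition fails with probability at most $2Ke^{-K/(128L^2)}$. There are at most $q^L\le e^{L^2/14}$ such sets. Since $K\ge20L^4$, $2K\le e^{L/14}$ and $L\ge29$, the total failure probability is at most $e^{-L}$.

(b) We have $w_J\in A$ whenever row $\kappa$ restricts to an element of $A$ and $\xi_k>0$ for all $k\in J$. This gives A(i).

Given $\zeta_j$, the event $W_{\kappa j}=\operatorname{sign}\zeta_j$ has probability at least $1/2$, because $\pi(t)\ge\pi(-t)$ for $t>0$. Given this event too, $\kappa$ is uniform on $K/2$ rows and the other $\xi_k$ keep their law. Therefore
$$\Pr(w_J\in A\mid\zeta_j)\ge\tfrac12(1-8L/K-L\tau)\ge\tfrac14.$$
Since $U_j$ is a function of $\zeta_j$, A(ii) follows. □

## 4 Proof of Theorem 2

**Step 1: the local test.** Let the first candidate be the true pair $(h^*,W)$. Fix $x$, $J$ and $W'$, and let $\sigma=h^*(x)_J$. If $\delta=0$, Lemma 1(b) shows that (6) holds with $\varepsilon=4L/K$. If $\delta>0$, we claim that the test (3) satisfies
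$$|g|\le18L,\qquad E[g\mid x]\ge m_J+\delta,\qquad E[g^2\mid x]\lesssim L^4(m_J+\delta).\tag{10}$$
After changing signs of columns, assume that $\sigma$ is the all-ones vector. We drop the subscript $J$ from $Y$ and $w$.

Both $Q$ and $Q'$ give mass $1/K$ to each element of $A\cap A'$. Put $M=Q(B^c)=Q'(B^c)$. Since $\delta$ is a positive multiple of $1/K$,
$$1-\frac{|A\cap A'|}K\le Q(A^c)+Q(A'^c)\le\frac{8L}K+\delta\le9L\delta.$$
In either case of the definition of $B$, it follows that
$$M\le144L^2\delta.\tag{11}$$

Let $f=s\,1_{B^c}$. Zero column sums give $Qs=Q's=0$, and $Q=Q'$ on $B$. So $Qf=Q'f$, and hence
$$Qg=\tfrac12(Qu-Q'u)=\delta.\tag{12}$$

Under the checkerboard copula, $Y_j=\operatorname{sign}(w_j\xi_j+m_j)$. Thus $Y$ is obtained from $w$ by setting to $+1$ the coordinates in $S=\{j\in J:\xi_j<m_j\}$. This set is independent of $w$, and $E|S|=m_J$. We show that
$$E[f(Y)-f(w)\mid S]\ge|S|/4.\tag{13}$$

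This is immediate if $S=\emptyset$. If $B=\emptyset$, the left side equals $|S|$. Otherwise $M\le1/(16L)$. Let $T$ be the event that $w_j=1$ for all $j\in S$. On $T$ we have $Y=w$. Off $T$ we have $Y>_\sigma w$, so $w\in B$ implies $Y\notin B$. Consequently, off $T$,
$$s(w)1_B(w)-s(Y)1_B(Y)\ge s(w)-2L\,1\{w\notin B\}.$$
Using $E[s(Y)\mid S]=|S|$ and $Es(w)=0$, we get
$$E[f(Y)-f(w)\mid S]\ge|S|-E[s(w)1_T\mid S]-2LM.$$

The coordinates in $S$ contribute at most $|S|/2$ to $E[s(w)1_T\mid S]$. For the others, expand
$$1_T=2^{-|S|}\sum_{R\subseteq S}\prod_{j\in R}w_j.$$
By Assumption B(iii), each coordinate outside $S$ contributes at most $1/(8L)$. The lower bound is therefore at least $|S|/2-1/8-1/8\ge|S|/4$. This proves (13).

Replacing $w$ by $Y$ changes the mean of the sign term in $u$ by at most $2\Pr(Y\ne w\mid x)\le m_J$. Combining this with (12) and (13),
$$E[g\mid x]\ge\delta+2m_J-m_J=\delta+m_J.$$

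Finally, $|u|\le9L$ and $u=0$ on $B$. So $|Qu|,|Q'u|\le9LM$, while $\Pr(Y\notin B\mid x)\le M+m_J/2$. Hence $E[g^2\mid x]\lesssim L^2(M+m_J)$, and (11) completes the proof of (10).

**Step 2: separating the two sources of complexity.** Equations (7), (8) and (9) hold as before. Fix $(I,e)$. For $\theta'=(h',W')$, put $r=Pg_{I,e}$ and split
$$g_{I,e}=f^{(1)}+f^{(2)},$$
where $f^{(1)}$ is the value of $g_{I,e}$ against the candidate $(h',W)$ carrying the true matrix. By (6) and (10), $r\ge E[m_J+\delta]$. Here $J$ and $\delta$ depend on $X$, and the integrand is zero when $|D\cap I|<L$.

The function $f^{(1)}$ does not involve $W'$. It has $\ln N\le|I|V\ell$, and (6) gives
$$P(f^{(1)})^2\lesssim L^2r+L^3/K.$$

The function $f^{(2)}$ involves only the classifiers and the columns of $W'$ indexed by $I$. It has $\ln N\le|I|(V\ell+K)$. It vanishes where $\delta=0$, and elsewhere $1/K\le\delta$. So (6) and (10) give
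$$P(f^{(2)})^2\lesssim L^4r,$$
with no additive term.

Now write
$$\tfrac12Pg_{I,e}-P_ng_{I,e}=\sum_{k=1}^2\big[(P-P_n)f^{(k)}-r/4\big].$$
Two applications of Lemma 2 give
$$E\Lambda_{I,e}\lesssim L^4|I|\,\ell\Big(\frac{V+K}n+\sqrt{\frac V{Kn}}\Big).$$
Summing over the tree and using (8) and (9) proves the theorem. □

## 5 Proof of Proposition 1

Given $X$ and $\kappa$, the events $Y_j\ne w_j$ are independent, and their probabilities sum to at most $q/12$. By Hoeffding's inequality, at least $q/6$ of them occur with probability at most $e^{-q/72}$. So all examples are decoded correctly except with probability $ne^{-q/72}$.

Let $f_h=1\{Y_j\ne w_j,\ h(X)\ne h_j^*(X)\}$. By (1), $Y_j\ne w_j$ implies $Y_j=h_j^*(X)$. Under correct decoding, therefore, $\hat h_j$ exists and $P_nf_{\hat h_j}=0$. The excess loss of $h$ on label $j$ equals $2Pf_h$. Lemma 2 with $b=1$, $r=Pf_h$ and $v=0$ gives
$$E\sup_h\big[\tfrac34Pf_h-P_nf_h\big]\le20V\ell/n.$$
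The supremum is nonnegative, since $f_{h_j^*}=0$, and the result follows. □

## 6 Proof of Theorem 3

BR gives the upper bound. For the lower bound, define $z=z(X)\in\mathbb R^d$ in one of two ways.

- For general $\mathcal H$, take $d=V$. Let $X$ be uniform on $V$ shattered points, and map these points to the standard basis.
- For linear classifiers, take $d=p$, $X\sim N(0,I_p)$ and $z=X/\sqrt p$.

In both cases $Ezz^\top=I/d$. The Paley–Zygmund inequality gives $\Pr(\|z\|^2\ge1/2)\ge1/12$.

Write $U_j=F((\Sigma^{1/2}\gamma)_j/\rho)$, where $\Sigma$ is the correlation matrix, $\gamma\sim N(0,I_q)$, and $F$ is the common marginal distribution function. Here $\rho=1$ for the normal copula, and $\rho^2\sim\chi^2_\nu/\nu$, independent of $\gamma$, for the t copula. Since $E\rho^2=1$ and $E\rho^4\le3$, also $\Pr(\rho^2\ge1/2)\ge1/12$.

Draw a $q\times d$ matrix $\Xi$ of independent standard normal entries. Put $t^2=d/(100n)$ and
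$$\eta_j(x)=F\big(t\,(\Sigma^{1/2}\Xi z(x))_j\big).$$
The Bayes classifiers lie in $\mathcal H$, and $Y=\operatorname{sign}\big(\Sigma^{1/2}(t\rho\,\Xi z+\gamma)\big)$.

Give the learner $X_i$, $\rho_i$ and $t\rho_i\Xi z_i+\gamma_i$ for every example. These determine the labels. Given these data, the rows of $\Xi$ are independent and normal with covariance
$$\Gamma=\Big(I+t^2\sum_i\rho_i^2z_iz_i^\top\Big)^{-1}.$$

At a test point, write $(\Sigma^{1/2}\Xi z)_j=\alpha+\beta$, where $\alpha$ is the posterior mean. Condition on all features and all $\rho_i$. Then $\alpha$ and $\beta$ are centered normal variables, and $\beta$ is independent of the data. The rows of $\Sigma^{1/2}$ have unit norm, so the two variances sum to $\|z\|^2$. Moreover,
$$\operatorname{Var}\alpha=z^\top(I-\Gamma)z\le t^2\sum_i\rho_i^2(z_i^\top z)^2.$$
The right side has expectation $t^2n/d=1/100$. So with probability at least $1/12-1/25$ we have $\operatorname{Var}\alpha\le1/4\le\operatorname{Var}\beta$.

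On that event, $|\alpha|\le1$ with conditional probability at least $3/4$. Each of the events $\alpha+\beta\ge1$ and $\alpha+\beta\le-1$ then has posterior probability at least $\Phi(-4)$, where $\Phi$ is the standard normal distribution function. Whatever is predicted, the expected excess loss on label $j$ is
$$\gtrsim2F(t)-1=E[2\Phi(t\rho)-1]\ge\tfrac1{12}\big(2\Phi(t/\sqrt2)-1\big)\gtrsim t.$$
Averaging over $j$ finishes the proof. □

## 7 Proof of Theorem 4

We use Assouad's method, with distributions indexed by independent fair signs $\omega$. Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Suppose that changing one sign changes the law of one example by $H^2\le1/(2n)$. Then the two sample laws are within total variation $1/\sqrt2$, so every guess of that sign errs with probability at least $1/7$. We also use that Bernoulli laws with means $(1\pm a)/2$ have $H^2\le2a^2$.

Let $x_0,\dots,x_p$ be affinely independent points. They are shattered by $\mathcal H$.

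(a) Let $X$ be uniform on these points. Put $\eta_j(x_i)=(1+\omega_{ij}a)/2$ with $a=\frac12\sqrt{(p+1)/n}$. Changing $\omega_{ij}$ changes the law of $(X,Y_j)$ by $H^2\le2a^2/(p+1)=1/(2n)$. The expected excess loss is at least $a/7$.

(b) First give mass $1/n$ to each of $x_1,\dots,x_p$ and the rest to $x_0$. Choose all $\eta_j(x_i)\in\{0,1\}$ independently and uniformly. Each light point is absent from the sample with probability $(1-1/n)^n\ge1/4$. The expected excess loss is therefore at least $p/(8n)$.

Let $d=\lfloor p/2\rfloor$. If $n<qd$, then $\sqrt{p/(qn)}\le p/n$ and we are done. Otherwise let $X$ be uniform on $qd$ distinct points $x_{ji}$, with $j\in[q]$ and $i\in[d]$, of the curve $(t,t^2,\dots,t^p)$. Any set of at most $d$ of them, with parameters $t_1,t_2,\dots$, is separated from the rest by the sign of $c-\prod_k(t-t_k)^2$ for small $c>0$. This is an affine linear classifier.

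Put $a=\frac12\sqrt{qd/n}$ and
$$\eta_j(x_{ji})=(1+\omega_{ji}a)/2,\qquad\eta_k(x_{ji})=0\quad(k\ne j).$$
Each Bayes classifier is positive on at most $d$ points, so it lies in $\mathcal H$. Only one label is random at each point, so the copula plays no role. Changing one sign gives $H^2\le2a^2/(qd)=1/(2n)$. The expected excess loss is at least $a/(7q)\gtrsim\sqrt{p/(qn)}$.

(c) Zero column sums imply that two independent random rows differ in $q/2$ places on average. Fix rows $\sigma^+,\sigma^-$ that differ in at least $q/2$ places. Replace each $x_i$ by a cluster of $N$ points, so close to $x_i$ that the clusters are still shattered. Let $X$ be uniform on all these points, and let $h^*=\sigma^{\omega_i}$ on cluster $i$.

Put $a=\frac12\sqrt{(p+1)/(Kn)}\le1/2$. Declare each point clean independently with probability $a$. Set $\eta=(1+h^*)/2$ at clean points and $\eta\equiv1/2$ elsewhere.

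As $N\to\infty$, the training points and the test point are distinct with probability tending to one. So we may treat their cleanliness indicators as independent. A label vector from cluster $i$ then has law
$$(1-a)Q+a\,\delta_{\sigma^{\omega_i}},$$
where $Q$ is the law of a random row and $\delta_\sigma$ is a point mass.

The two possible laws differ by $a$ at two atoms, each of mass at least $1/(2K)$. Hence $H^2\le a^2K/(p+1)\le1/(2n)$. The test point is clean with probability $a$, and there each of at least $q/2$ predictions is a guess of $\omega_i$. In the limit, the expected excess loss is at least $a/14$.

(d) Assume $\tau>0$. Use the construction of (a) with $a=\frac12\sqrt{\tau(p+1)/n}$, and reveal $\kappa$ for every example. Given $X$ and $\kappa$, the labels are independent.

Choose $t>0$ with $\Pr(|\xi_j|<t)=a$. At $x_i$, the probability that $Y_j\ne W_{\kappa j}$ is $\Pr(\xi_j<t)$ for one value of $\omega_{ij}$ and $\Pr(\xi_j<-t)$ for the other. These differ by $a$. The larger is at least $\tau$, and the larger of their complements is at least $1-\tau\ge\tau$.

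Since $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/\max(\alpha,\beta)$, we get
$$H^2\le\frac{2a^2}{\tau(p+1)}=\frac1{2n}.$$
The expected excess loss is at least $a/7$. □

## 8 Proof of Theorem 5

Here $V=p+1$. Put $\varepsilon=4L/K+L\tau$. If $\varepsilon\le1/4$, the upper bound follows from Lemma 1(b) and Theorem 1. Otherwise BR gives $\sqrt{V/n}\le2\sqrt{\varepsilon V/n}$.

For the checkerboard copula, the lower bound is Theorem 4(b) and (c). For $K\ge q$, it is Theorem 4(b) and (d).

For the last statement, take $K=2c_0q$. The absolute integer $c_0$ is chosen so large that $K\ge20\lceil14\ln(4qK)\rceil^4$ for every $q\ge1$. Lemma 1(a) supplies a matrix satisfying Assumption B, and its checkerboard copula attains the stated rate. Theorem 4(b) shows that no copula has a smaller rate. □
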